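# DIVERGENCE OF MODIFIED MANN ITERATIONS AND OF POLYNOMIAL ERGODIC MEANS IN UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a uniformly convex, 2-uniformly smooth UMD space and a surjective linear isometry $T$ whose powers tend weakly to zero, such that for a suitable anchor $u$ the modified Mann iteration $x_{n+1}=\beta_nu+(1-\beta_n)(\alpha_nx_n+(1-\alpha_n)T^nx_n)$ has no strong limit whenever $\beta_n$ decreases to zero, $\inf n\beta_n>0$ and $\alpha_n=O(\beta_n)$. We also show that, for every integer-valued polynomial $P$ of degree at least two, the mean ergodic theorem along $P$ fails, even weakly, for an isometry of some such space. The arithmetic input is unconditional: for every $\eta>0$ there are an integer $t$ and a set $G\subset\mathbb N$ of lower density at least $1-\eta$ such that $P(G)$ contains no sumset $A+B$ with $|A|=|B|=t$.

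2020 Mathematics Subject Classification: Primary 47H09, 47A35; Secondary 46B20, 11D45.

Keywords and phrases: modified Mann iteration, uniformly smooth Banach space, polynomial ergodic theorem, twisted sum, determinant method.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $E$. Recall that $T:K\to K$ is *asymptotically nonexpansive* if each $T^n$ is $k_n$-Lipschitz, where $1\le k_n\to1$. It is *asymptotically regular* if $T^{n+1}x-T^nx\to0$ in norm for every $x\in K$, and *weakly asymptotically regular* if this holds in the weak topology.

Kim and Xu [16] added an anchor $u\in K$ to Mann's iteration and obtained strong convergence for nonexpansive mappings in uniformly smooth spaces. In [17] they asked for a version for asymptotically nonexpansive mappings. Wang and Wang [20] proposed the scheme

$$y_n=\alpha_nx_n+(1-\alpha_n)T^nx_n,\qquad x_{n+1}=\beta_nu+(1-\beta_n)y_n,\qquad n\ge1,\tag{1.1}$$

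and stated the following result.

**Theorem 1** [20]. *Suppose that $E$ is uniformly smooth, $K$ is bounded, and $T$ is asymptotically nonexpansive and uniformly asymptotically regular. Let $\alpha_n,\beta_n\in(0,1)$, and assume that*

(1) *$\alpha_n\to0$, $\beta_n\to0$ and $\sum\beta_n=\infty$;*

(2) *$\sum(k_n-1)$, $\sum|\alpha_n-\alpha_{n-1}|$ and $\sum|\beta_n-\beta_{n-1}|$ are finite;*

(3) *$\|T^nx_{n-1}-T^{n-1}x_{n-1}\|=o(\beta_n)$.*

*Then (1.1) converges in norm to a fixed point of $T$.*

To see why something must be assumed about the powers of $T$, let $T$ be linear, $x_1=u$, $\alpha_n=0$ and $\beta_n=1/(n+1)$. With $s_n=n(n+1)/2$, the scheme becomes

$$x_{n+1}=\frac1{n+1}\sum_{j=0}^nT^{s_n-s_j}u.\tag{1.2}$$

Thus (1.1) contains an ergodic mean along the triangular numbers. For the plane rotation by $2\pi/3$ and $u\ne0$, the sequence (1.2) diverges. For a unitary operator without nonzero periodic points, it tends to zero by the spectral theorem and Weyl's equidistribution theorem.

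This suggests a question. *In uniformly smooth spaces, are periodic points the only obstruction to the convergence of (1.1), at least for linear isometries? Can the regularity hypothesis and condition (3) be replaced by weak asymptotic regularity?*

We answer both parts negatively. Theorem 3.7 gives a surjective linear isometry of a uniformly convex, 2-uniformly smooth UMD space for which $T^n\to0$ weakly, but (1.1) has no strong limit. It covers nonincreasing $\beta_n\to0$ with $\sum\beta_n=\infty$ and $\alpha_n=O(\beta_n)$. One isometry serves all such parameters with $\inf n\beta_n>0$. These include $\alpha_n=\beta_n=1/(n+1)$, for which (1) and (2) hold.

The construction also determines the integer-valued polynomials $P$ for which the means $N^{-1}\sum_{n\le N}T^{P(n)}x$ converge for every surjective linear isometry of every uniformly convex space. They are exactly those of degree at most one (Theorem 3.8). In Hilbert space, ter Elst and Müller [9] proved convergence for all power bounded operators and all polynomials with $P(\mathbb N)\subset\mathbb N$. Eisner and Müller [7] extended this to many Hardy field sequences. On the negative side, subsequence theorems valid in Hilbert space can fail for weakly almost periodic operators on Banach spaces [2]. Müller and Tomilov [18] found a power bounded Hilbert space operator with weakly null powers whose means along some subsequence diverge in norm, but by [9] that subsequence cannot be polynomial. To our knowledge, no counterexample along a polynomial was known in a uniformly convex space.

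The proof has two parts. The first concerns sumsets $A+B$ inside the values of a polynomial. For the squares, a uniform bound on $\min(|A|,|B|)$ follows from the Bombieri–Lang conjecture [1], and the bound $O(\log N)$ holds unconditionally for $A,B\subset[1,N]$ [13]. Theorem 3.4 gives an unconditional uniform bound after an arbitrarily small proportion of the values has been deleted. We apply the determinant method repeatedly to subvarieties of large degree, a strategy taken from Ellenberg, Lawrence and Venkatesh [8]. The degree estimates needed here are proved below.

The second part realizes the indicator of any set without large sumsets as a matrix coefficient of an isometry. The space is a twisted sum, in the sense of Enflo, Lindenstrauss and Pisier [11] and of Kalton and Peck [15]. The closest construction we know is that of Cheng and Wang [5], who obtain norms of martingale type 2 from graphs of large girth by a different method.

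## 2. Preliminaries

We write $\mathbb N=\{1,2,\dots\}$. A norm is *2-uniformly smooth* if, for some $C$ and all $x,y$,

$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+C\|y\|^2.\tag{2.1}$$

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. Random vectors $z_1,\dots,z_n$ are *predictable* if each $z_k$ is a function of $\varepsilon_1,\dots,\varepsilon_{k-1}$. A Banach space is *UMD* if
$$\mathbb E\Big\|\sum\pm\varepsilon_kz_k\Big\|^2\le C\,\mathbb E\Big\|\sum\varepsilon_kz_k\Big\|^2$$
for all predictable sequences and all fixed choices of signs. This is equivalent to the usual definition [14, Section 4.2]. The UMD property of $\ell_q$ and Khintchine's inequality give the following estimate.

**Lemma 2.1** [14]. *If $2\le q<\infty$ and $\xi_1,\dots,\xi_n$ are predictable with values in $\ell_q$, then*
$$\mathbb E\Big\|\sum\varepsilon_k\xi_k\Big\|_q^2\le C_q\,\mathbb E\Big\|\Big(\sum\xi_k^2\Big)^{1/2}\Big\|_q^2\le C_q\sum\mathbb E\|\xi_k\|_q^2.$$

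The next lemma combines theorems of Pisier and Enflo with standard averaging of norms (compare [6, Chapter IV]).

**Lemma 2.2.** *Suppose that $\mathbb E\|\sum\varepsilon_kz_k\|^2\le C\sum\mathbb E\|z_k\|^2$ for all predictable sequences in a Banach space $E$. Let $T$ be a linear automorphism with $\sup_{n\in\mathbb Z}\|T^n\|<\infty$. Then $T$ is an isometry for some equivalent norm that is uniformly convex and 2-uniformly smooth.*

**Proof.** By [19, Theorem 3.1] there is an equivalent norm $|\cdot|_s$ satisfying (2.1). Hence $E$ is superreflexive and has an equivalent uniformly convex norm $|\cdot|_c$ [10]. Put
$$|x|_m^2=\inf_z\big(|x-z|_c^2+m|z|_s^2\big),\qquad |x|_*^2=\sum_{m\ge1}m^{-3}|x|_m^2.$$
The norms $|\cdot|_m$ tend to $|\cdot|_c$ uniformly on bounded sets. Using $z\pm y$ as competitors for $x\pm y$ gives $|x+y|_m^2+|x-y|_m^2\le2|x|_m^2+Cm|y|_s^2$. Thus $|\cdot|_*$ is an equivalent 2-uniformly smooth norm.

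A norm is uniformly convex exactly when $Q(x,y)=2\|x\|^2+2\|y\|^2-\|x+y\|^2$ is bounded away from zero on every bounded set of pairs with $\|x-y\|\ge\epsilon>0$. If $Q_*$ tends to zero along a bounded sequence of pairs, then so does every $Q_m$, and hence so does $Q_c$. Therefore $|\cdot|_*$ is uniformly convex.

Finally, let $\|x\|^2$ be a Banach limit of $|T^nx|_*^2$. This norm is $T$-invariant, and it inherits both (2.1) and the lower bounds on $Q$. ∎

The degree of an affine variety means the degree of its projective closure. We use three forms of Bézout's theorem [12].

(B1) A subset of $\mathbb C^M$ defined by polynomials of degree at most $d$ has at most $d^M$ irreducible components.

(B2) If a hypersurface $H$ does not contain the irreducible variety $Y$, then the components of $Y\cap H$ have dimension $\dim Y-1$, and their degrees sum to at most $\deg Y\deg H$.

(B3) A generically finite linear projection $Y\to\mathbb C^{\dim Y}$ has degree at most $\deg Y$.

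**Lemma 2.3** (Broberg [4]; see [8, Theorem 2.6]). *Let $Y\subset\mathbb C^M$ be irreducible of dimension $m\ge1$ and degree $e$, and let $N\ge1$. The points of $Y\cap\mathbb Z^M$ in $[-N,N]^M$ lie on $O_{M,e}(N^{(m+2)/e^{1/m}})$ hypersurfaces of degree $O_{M,e}(1)$, none of which contains $Y$.*

This is the cited theorem with $\epsilon=1$ when $Y$ is defined over $\mathbb Q$. Otherwise the rational points of $Y$ lie on a conjugate $Y'\ne Y$, and one hypersurface of degree at most $e$ containing $Y'$ but not $Y$ suffices.

## 3. Main Results

Fix $P\in\mathbb Q[x]$ of degree $d\ge2$. An *array of order $t$* over a field containing $\mathbb C$ is a $t\times t$ matrix $(x_{ij})$ such that
$$P(x_{ij})=a_i+b_j$$
for some pairwise distinct $a_1,\dots,a_t$ and some pairwise distinct $b_1,\dots,b_t$. Transposes and square submatrices of arrays are arrays.

The complex arrays form a Zariski open subset of
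$$V_t=\{x\in\mathbb C^{t\times t}:P(x_{ij})=P(x_{i1})+P(x_{1j})-P(x_{11})\text{ for all }i,j\}.$$
Call an irreducible closed subvariety $Y\subset V_t$ *admissible* if it contains an array. Its coordinate functions then form an array over $\mathbb C(Y)$. Our first aim is to show that admissible varieties have large degree.

**Lemma 3.1.** *Let $L\supset\mathbb C$ be algebraically closed, let $z$ be transcendental over $L$, and let $b_1,\dots,b_k\in L$ be distinct. If $P(y_j)=z+b_j$ for $j\le k$, then $[L(y_1,\dots,y_k):L(y_l)]\ge2^{k-1}$ for each $l\le k$.*

**Proof.** Let $\Sigma$ be the finite nonempty set of critical values of $P$. The extension $L(y_j)/L(z)$ has degree $d$, and its finite branch points are exactly the points of $\Sigma-b_j$.

Give the $\mathbb Q$-vector space $L$ a translation-invariant total order, and renumber so that $b_1>\dots>b_k$. Then $\max\Sigma-b_j$ is a branch point of the $j$-th extension. It is not a branch point of any earlier extension, and hence not of their compositum. So $y_j\notin L(z,y_1,\dots,y_{j-1})$, and the total degree over $L(z)$ is at least $2^{k-1}d$. Divide by $[L(y_l):L(z)]=d$. ∎

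**Lemma 3.2.** *Assume that either* (a) *$P'$ has two distinct zeros, or* (b) *$P(x)=x^d$. For every $D\in\mathbb N$ there is $t\ge2$ with the following property. In case* (a), *$V_t$ has no admissible subvariety of positive dimension and degree at most $D$. In case* (b), *every such subvariety is a line through the origin.*

**Proof.** Put $k=(D+1)4^{dD}$ and take $t>d^{k(D+1)}+kd$.

First let $Y$ be an admissible curve of degree at most $D$, with smooth projective model $X$. The hyperplane at infinity gives an effective divisor $\Delta$ on $X$, of degree at most $D$, such that all $x_{ij}$ belong to
$$\mathcal L=\{f\in\mathbb C(X):\operatorname{div}f+\Delta\ge0\}\cup\{0\}.$$
This space contains the constants and has dimension at most $D+1$. Write $P(x_{ij})=a_i+b_j$ and consider
$$R=\{(y_1,\dots,y_k)\in\mathcal L^k:P(y_j)-b_j=P(y_1)-b_1\text{ for }j\le k\}.$$
By (B1), $R$ has at most $d^{k(D+1)}$ isolated points.

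The rows of the array, truncated to length $k$, are $t$ distinct points of $R$. The entries in each column are distinct, so at most $k(d-1)$ truncated rows contain a zero of $P'$. Hence some truncated row $(y_1,\dots,y_k)$ is not isolated in $R$ and has $P'(y_j)\ne0$ for all $j$. The differential of the equations of $R$ has a nonzero kernel at this point. That is, there is $(v_1,\dots,v_k)\ne0$ in $\mathcal L^k$ with
$$P'(y_1)v_1=\dots=P'(y_k)v_k=:g.$$
Since some $v_j$ is nonzero, $g\ne0$.

Let $\zeta$ be a zero of $P'$. Factoring $P'$ expresses $g$ as a product of $d$ elements of $\mathcal L$, one of which is $y_j-\zeta$. Therefore
$$0\le\operatorname{div}(y_j-\zeta)+\Delta\le\operatorname{div}g+d\Delta.$$
The divisor on the right has degree at most $dD$. So $\operatorname{div}(y_j-\zeta)$ takes at most $2^{dD}$ values as $j$ varies.

In case (a), fix two zeros $\zeta\ne\zeta'$ of $P'$. There is a set $J$ of $D+1$ indices on which both $\operatorname{div}(y_j-\zeta)$ and $\operatorname{div}(y_j-\zeta')$ are independent of $j$. For distinct $j,l\in J$ we then have
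$$y_j-\zeta=c(y_l-\zeta),\qquad y_j-\zeta'=c'(y_l-\zeta')$$
with $c,c'\in\mathbb C$. If $c=c'$, then $c=1$ and $y_j=y_l$, which is impossible. So $c\ne c'$, and subtraction shows that $y_l$ is constant. In this case put $h=1$.

In case (b), there is likewise a set $J$ of $D+1$ indices for which the $y_j$ are constant multiples of one another. Let $h$ be one of these $y_j$.

In both cases $x'_{ij}=x_{ij}/h$ is an array, and one of its rows is constant on $J$. We can therefore write $P(x'_{ij})=a'_i+b'_j$ with $b'_j\in\mathbb C$ for $j\in J$. Each nonconstant entry is a ratio of elements of $\mathcal L$, so it has degree at most $D$ as a map $X\to\mathbb P^1$.

If some $a'_i$ were nonconstant, Lemma 3.1 would give $[\mathbb C(X):\mathbb C(x'_{il})]\ge2^D>D$ for $l\in J$, a contradiction. Thus all $a'_i$ are constant. The same argument for the transposed array shows that all $b'_j$ are constant. Hence all $x'_{ij}$ are constant. This is impossible in case (a), and it makes $Y$ a line through the origin in case (b).

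Finally, suppose that $Y$ is admissible, $\dim Y\ge2$ and $\deg Y\le D$. Choose an array $p\in Y$, and note that $p\ne0$. Cut successively by general hyperplanes through $p$, each time keeping a component that contains $p$. By (B2), we reach an admissible curve of degree at most $D$ that misses the origin. This contradicts the case of curves. ∎

**Lemma 3.3.** *If $k\ge1$ and $Y\subset V_t$ is admissible of dimension at least $4k$, then $\deg Y\ge2^{k(k-1)}$.*

**Proof.** The field $F=\mathbb C(Y)$ is algebraic over the field generated by the first row and the first column. After transposing if necessary, the first column has transcendence degree at least $2k$. Let $F_0=\mathbb C(x_{11},\dots,x_{1k})$. There is a set $I$ of $k$ rows such that the $x_{i1}$, $i\in I$, are algebraically independent over $F_0$. Put
$$F_1=F_0(x_{i1}:i\in I),\qquad F_2=F_0(x_{ij}:i\in I,\ j\le k).$$

For $i\in I$, let $L_i$ be the algebraic closure of $F_0(x_{l1}:l\in I\setminus\{i\})$, taken inside an algebraic closure of $F$. It contains $x_{lj}$ for $l\in I\setminus\{i\}$ and $j\le k$. It also contains the distinct elements $P(x_{1j})-P(x_{11})$, $j\le k$. Lemma 3.1, with $z=P(x_{i1})$, gives
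$$[L_i(x_{i1},\dots,x_{ik}):L_i(x_{i1})]\ge2^{k-1}.$$
Adjoin the truncated rows indexed by $I$ to $F_1$ one at a time. Just before row $i$ is adjoined, the current field is contained in $L_i(x_{i1})$. So each step has degree at least $2^{k-1}$, and $[F_2:F_1]\ge2^{k(k-1)}$.

Choose a transcendence basis $B_1$ of $F_1$ consisting of coordinates. Extend it by further coordinates $B_2$ to a transcendence basis of $F$. Since $B_2$ is algebraically independent over $F_2$, (B3) gives
$$\deg Y\ge[F:\mathbb C(B_1,B_2)]\ge[F_2:\mathbb C(B_1)]\ge2^{k(k-1)}.\qquad∎$$

**Theorem 3.4.** *Let $P\in\mathbb Q[x]$ have degree at least two, with $P(\mathbb N)\subset\mathbb Z$, and let $\eta>0$. There are $t\ge2$ and $G\subset\mathbb N$ such that*
$$|\{1,\dots,N\}\setminus G|\le\eta N\quad\text{for all }N,\tag{3.1}$$
*and $P(G)$ contains no set $A+B$ with $A,B\subset\mathbb Z$ and $|A|=|B|=t$.*

**Proof.** We first prove the following claim.

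*There are $t_0\ge2$ and $C_0$ such that, for every $N\ge1$, at most $C_0N$ arrays of order $t_0$ have integer entries in $[-N,N]$.*

If $P'$ has only one zero $\zeta$, then $P=c(x-\zeta)^d+c'$ and $\zeta\in\mathbb Q$. For a denominator $r$ of $\zeta$, the substitution $x\mapsto r(x-\zeta)$ takes integer arrays for $P$ injectively to integer arrays for $x^d$. It increases their size by a bounded factor. So in proving the claim we may assume (a) or (b) of Lemma 3.2.

For $m\ge1$, let $\delta_m=\max\{D,2^{k(k-1)}\}$, where $k=\lfloor m/4\rfloor$. The series $\sum_m(m+2)2^{-k(k-1)/m}$ converges. By dominated convergence, we can choose $D$ so large that
$$\sum_{m\ge1}(m+2)\delta_m^{-1/m}<\tfrac12.\tag{3.2}$$
Let $t_0$ be given by Lemma 3.2 for this $D$. By Lemmas 3.2 and 3.3, every admissible subvariety of $V_{t_0}$ of dimension $m\ge1$ has degree at least $\delta_m$. The only exceptions are lines through the origin in case (b).

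Start with the irreducible components of $V_{t_0}$ and repeat the following procedure. Discard the varieties that are not admissible, and set aside points and lines through the origin. Replace each remaining variety by the components of its intersections with the hypersurfaces of Lemma 2.3.

Dimensions drop at each replacement, so there are at most $t_0^2$ rounds. By (B2), all degrees stay bounded independently of $N$. A variety of dimension $m$ is replaced by $O(N^{(m+2)\delta_m^{-1/m}})$ varieties, and each dimension occurs at most once along a branch of the procedure. By (3.2), the arrays being counted lie on $O(N^{1/2})$ points and lines through the origin.

In case (a) there are no lines, and the claim follows. In case (b), call an integer array primitive if its entries have greatest common divisor one. A line through the origin contains at most two primitive arrays, so there are $O(N^{1/2})$ primitive arrays with entries in $[-N,N]$. Every integer array is a positive integer multiple of a primitive one. The total number is therefore $O(\sum_{r\le N}(N/r)^{1/2})=O(N)$. This proves the claim.

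Now let $G$ consist of those $n\in\mathbb N$ that are the largest entry of at most $C_0/\eta$ arrays of order $t_0$ with entries in $\mathbb N$. The claim gives (3.1).

Take $t>t_0+C_0/\eta$, and suppose that $A+B\subset P(G)$ with $|A|=|B|=t$. This yields an array of order $t$ with entries in $G$. Permute it so that $x_{11}$ is a largest entry. Keep the first $t_0$ columns, the first $t_0-1$ rows, and any one further row. We obtain $t-t_0+1>C_0/\eta$ different arrays of order $t_0$ with largest entry $x_{11}$, contrary to $x_{11}\in G$. ∎

We turn to the Banach space. Let $t\ge2$, and let $S\subset\mathbb Z$ contain no $A+B$ with $|A|=|B|=t$. Let $S_1,S_2,\dots$ be pairwise disjoint subsets of $S$. Put
$$q=2t,\qquad\Gamma=\mathbb N\times\mathbb Z,\qquad S_\gamma=S_k+l\quad\text{for }\gamma=(k,l).$$
Any $t$ distinct integers lie together in fewer than $t$ of the sets $S_\gamma$. Indeed, there are fewer than $t$ possible values of $l$, and each determines $k$ by disjointness. Until the end of the proof of Theorem 3.6, $C$ denotes constants depending only on $t$.

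For nonnegative $w\in\ell_1(\mathbb Z)$, write $w(A)=\sum_{j\in A}w(j)$ and
$$\sigma_\gamma(w)=\min\{w(S_\gamma\setminus\Pi):\Pi\subset S_\gamma,\ |\Pi|<t\}.$$
This quantity is nondecreasing in $w$. Every $j\in S_\gamma$ with $w(j)>\sigma_\gamma(w)$ belongs to each minimizing set $\Pi$, so there are fewer than $t$ such $j$.

Summing over one index at a time shows that $\sigma_\gamma(w)^t\le\sum w(j_1)\cdots w(j_t)$, where the sum is over ordered tuples of distinct elements of $S_\gamma$. Each tuple occurs for fewer than $t$ values of $\gamma$. Hence $\sum_\gamma\sigma_\gamma(w)^t\le t\|w\|_1^t$, and so
$$\big\|(\sigma_\gamma(w)^{1/2})_{\gamma\in\Gamma}\big\|_q\le2\|w\|_1^{1/2}.\tag{3.3}$$

For $a\in\ell_2(\mathbb Z)$, define $\Omega a\in\mathbb R^\Gamma$ by
$$(\Omega a)(\gamma)=\sum_{j\in S_\gamma,\ a(j)^2>\sigma_\gamma(a^2)}a(j).$$
Then $\Omega(ca)=c\,\Omega a$ for real $c$. For every $\Pi\subset S_\gamma$ with $|\Pi|<t$,
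$$\Big|(\Omega a)(\gamma)-\sum_{j\in\Pi}a(j)\Big|\le2t\,\|a1_{S_\gamma\setminus\Pi}\|_2.\tag{3.4}$$
To see this, note that fewer than $2t$ indices occur in exactly one of the two sums. Such an index either lies in $S_\gamma\setminus\Pi$ or satisfies $a(j)^2\le\sigma_\gamma(a^2)$. In either case $|a(j)|\le\|a1_{S_\gamma\setminus\Pi}\|_2$.

**Lemma 3.5.** (i) *For $a_1,\dots,a_n\in\ell_2(\mathbb Z)$,*
$$\Big\|\Omega\Big(\sum a_k\Big)-\sum\Omega a_k\Big\|_q\le C\sum\|a_k\|_2.$$

(ii) *For predictable $a_1,\dots,a_n$ with values in $\ell_2(\mathbb Z)$,*
$$\mathbb E\Big\|\Omega\Big(\sum\varepsilon_ka_k\Big)-\sum\varepsilon_k\Omega a_k\Big\|_q^2\le C\sum\mathbb E\|a_k\|_2^2.$$

**Proof.** (i) Omit the zero vectors, and put $w=\sum a_k^2/\|a_k\|_2$. Then $\|w\|_1=\sum\|a_k\|_2$. For each $\gamma$, use (3.4) with a set $\Pi$ that realizes $\sigma_\gamma(w)$. By the triangle and Cauchy–Schwarz inequalities, the $\gamma$-coordinate of the difference has absolute value at most
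$$4t\sum_k\|a_k1_{S_\gamma\setminus\Pi}\|_2\le4t\,\|w\|_1^{1/2}\sigma_\gamma(w)^{1/2}.$$
Now apply (3.3).

(ii) Put $g_0=0$ and $g_k=\sum_{i\le k}\varepsilon_ia_i$. Define, pointwise on $\mathbb Z$,
$$w_k=\sum_{i\le k}a_i^2+\max_{i\le k}\big(|g_{i-1}|+|a_i|\big)^2.$$
The $w_k$ are predictable and nondecreasing, and $w_k\ge g_k^2$. Doob's inequality in each coordinate gives
$$\mathbb E\|w_n\|_1\le11\sum\mathbb E\|a_k\|_2^2.\tag{3.5}$$

Fix $\gamma$. Let $\lambda_k$ be the least integer power of $4$ that is at least $\sigma_\gamma(w_k)$, with $\lambda_k=0$ if $\sigma_\gamma(w_k)=0$. Put
$$H_k=\{j\in S_\gamma:w_k(j)>\lambda_k\},\qquad\Lambda_ka=\sum_{j\in H_k}a(j).$$
The sets $H_k$ are predictable and have fewer than $t$ elements. Splitting off a minimizing set for $w_n$ gives
$$\sum_{j\in S_\gamma}\min\{w_n(j),\lambda_n\}\le(t-1)\lambda_n+\sigma_\gamma(w_n)\le t\lambda_n.\tag{3.6}$$

Let $\xi_k(\gamma)=\Lambda_ka_k-(\Omega a_k)(\gamma)$, which is predictable. Summation by parts shows that the $\gamma$-coordinate of $\Omega g_n-\sum\varepsilon_k\Omega a_k$ equals
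$$\big((\Omega g_n)(\gamma)-\Lambda_ng_n\big)+\sum_{k=2}^n(\Lambda_k-\Lambda_{k-1})g_{k-1}+\sum_{k=1}^n\varepsilon_k\xi_k(\gamma).\tag{3.7}$$

By (3.4), (3.6) and $g_n^2\le w_n$, the first term has absolute value at most $2t(t\lambda_n)^{1/2}$.

For the second term, let $j\in H_k\triangle H_{k-1}$. Then $w_{k-1}(j)\le\lambda_k$, so $|g_{k-1}(j)|\le\lambda_k^{1/2}$. On an interval of indices where $\lambda_k$ is constant, the sets $H_k$ increase. The sum of $|H_k\triangle H_{k-1}|$ over such an interval, including its first index, is therefore at most $2t$. Summing over the possible values of $\lambda_k$ bounds the second term by $4t\lambda_n^{1/2}$.

For the third term, fix $j\in S_\gamma$. Considering the last $k$ with $j\notin H_k$, if there is one, we obtain
$$\sum_{k:\,j\notin H_k}a_k(j)^2\le\min\{w_n(j),\lambda_n\}.$$
Hence (3.4) and (3.6) give $\sum_k\xi_k(\gamma)^2\le4t^3\lambda_n$.

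We have $\lambda_n\le4\sigma_\gamma(w_n)$. By (3.3), the first two terms of (3.7) and the function $(\sum_k\xi_k^2)^{1/2}$ all have $\ell_q(\Gamma)$-norm at most $C\|w_n\|_1^{1/2}$. Lemma 2.1 and (3.5) complete the proof. ∎

**Theorem 3.6.** *Let $S\subset\mathbb Z$ contain no $A+B$ with $|A|=|B|=t$, where $t\ge2$. Let $S_1,S_2,\dots$ be pairwise disjoint subsets of $S$. There are a uniformly convex, 2-uniformly smooth UMD space $E$, a surjective linear isometry $T$ of $E$ without nonzero periodic points, a vector $v\ne0$, and a bounded family $(f_{k,l})$ in $E^*$ such that*
$$f_{k,l}(T^nv)=1_{S_k}(n-l)\qquad(k\in\mathbb N,\ l,n\in\mathbb Z).\tag{3.8}$$
*If all $S_k$ are finite, then $T^nx\to0$ weakly as $|n|\to\infty$, for every $x\in E$.*

**Proof.** Define
$$E=\{(a,b)\in\ell_2(\mathbb Z)\times\mathbb R^\Gamma:b-\Omega a\in\ell_q(\Gamma)\},\qquad[(a,b)]=\|a\|_2+\|b-\Omega a\|_q.$$
By Lemma 3.5(i), $E$ is a vector space and $[\sum z_k]\le C\sum[z_k]$. Thus
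$$|z|=\inf\Big\{\sum[z_k]:z=\sum z_k\Big\},$$
with the infimum over finite decompositions, is a norm equivalent to $[\cdot]$. The closed subspace $\{a=0\}$ is isomorphic to $\ell_q$, and the quotient is isomorphic to $\ell_2$. So $E$ is complete.

Let $z_k=(a_k,b_k)$ be predictable, and put $c_k=b_k-\Omega a_k$. Lemma 3.5(ii) and the identity $\mathbb E\|\sum\varepsilon_ka_k\|_2^2=\sum\mathbb E\|a_k\|_2^2$ give the two-sided estimate
$$\mathbb E\Big|\sum\varepsilon_kz_k\Big|^2\asymp\sum\mathbb E\|a_k\|_2^2+\mathbb E\Big\|\sum\varepsilon_kc_k\Big\|_q^2.$$
Changing the sign of $z_k$ changes the signs of $a_k$ and $c_k$. Since $\ell_q$ is UMD, so is $E$. By Lemma 2.1, the right side is also at most $C\sum\mathbb E|z_k|^2$.

Let $T(a,b)=(a',b')$, where $a'(j)=a(j-1)$ and $b'(k,l)=b(k,l-1)$. These shifts commute with $\Omega$, so $T$ is a linear bijection preserving $[\cdot]$. Give $E$ the norm provided by Lemma 2.2. If $(a,b)$ is periodic, then $a=0$ because $a\in\ell_2$, and then $b=0$ because $b\in\ell_q$.

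Let $e_n$ be the unit vectors of $\ell_2(\mathbb Z)$. Put $v=(e_0,\Omega e_0)$ and $f_{k,l}(a,b)=b(k,l)$. Then
$$|f_{k,l}(a,b)|\le\|b-\Omega a\|_q+\sqrt t\,\|a\|_2,$$
so the family is bounded. Moreover, $T^nv=(e_n,\Omega e_n)$ and $(\Omega e_n)(\gamma)=1_{S_\gamma}(n)$. This proves (3.8).

Finally, suppose that all $S_k$ are finite. As $|n|\to\infty$, we have $a(j-n)\to0$ and
$$|b(k,l-n)|\le|(b-\Omega a)(k,l-n)|+\sum_{j\in S_k}|a(j+l-n)|\to0.$$
So every coordinate of $T^n(a,b)$ tends to zero. The coordinate functionals separate the points of the reflexive space $E$, and hence span a dense subspace of $E^*$. Weak convergence follows. ∎

We can now answer the question of the Introduction.

**Theorem 3.7.** *Let $\tau_n>0$ and $\sum\tau_n=\infty$. There are a uniformly convex, 2-uniformly smooth UMD space $E$ with closed unit ball $K$, a surjective linear isometry $T$ of $E$, and $u\in K$ with the following properties.*

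(i) *$T^nx\to0$ weakly for every $x\in E$. In particular, $T$ is weakly asymptotically regular and $0$ is its only periodic point.*

(ii) *Suppose that $\beta_n\in(0,1)$ is nonincreasing, $\beta_n\to0$ and $\inf\beta_n/\tau_n>0$. Suppose also that $\alpha_n\in[0,1)$ and $\alpha_n=O(\beta_n)$. Then, for every $x_1\in K$, the sequence (1.1) does not converge in norm.*

**Proof.** Apply Theorem 3.4 to $P(n)=-s_n=-n(n+1)/2$ with $\eta=1/4$. Partition $\mathbb N$ into consecutive finite intervals $W_k$ with $\sum_{n\in W_k}\tau_n\ge1$. Apply Theorem 3.6 to $S=P(G)$ and $S_k=P(G\cap W_k)$, and put $u=v/\|v\|$. Then (i) holds.

Take parameters as in (ii). If $x_n\to x$ in norm, then (1.1) gives $x_{n+1}-T^nx_n\to0$. Hence $T^nx\to x$, and $x=0$ by (i). It therefore suffices to prove that $\limsup\|x_n\|>0$. Two sequences with different starting points differ at time $n+1$ by at most $2\prod_{j\le n}(1-\beta_j)$, which tends to zero. So we may take $x_1=u$.

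Then $x_{n+1}=p_n(T)u$, where $p_0=1$ and
$$p_n(z)=\beta_n+(1-\beta_n)\big(\alpha_n+(1-\alpha_n)z^n\big)p_{n-1}(z).\tag{3.9}$$
All coefficients of $p_n$ are nonnegative. For $1\le j\le n$, the coefficient of $z^{s_n-s_j}$ is at least $\beta_j\prod_{i=j+1}^n(1-\alpha_i)(1-\beta_i)$. By (3.8),
$$\|v\|\,f_{k,s_n}(x_{n+1})\ge\sum_{j\in G\cap W_k,\ j\le n}\beta_j\prod_{i=j+1}^n(1-\alpha_i)(1-\beta_i).\tag{3.10}$$

Write $\beta(I)=\sum_{j\in I}\beta_j$. Choose $\delta\in(0,1]$ with $\beta(W_k)\ge\delta$ for all $k$. Cut each $W_k$ into intervals $I$ with $\delta\le\beta(I)\le3$: make a cut whenever the sum reaches $\delta$, and attach any remainder to the last piece.

Since $\beta_n$ is nonincreasing, (3.1) and summation by parts give
$$\beta(\{1,\dots,N\}\setminus G)\le\tfrac14\,\beta(\{1,\dots,N\}).$$
As $\sum\beta_n=\infty$, infinitely many of the intervals $I$ satisfy $\beta(I\cap G)\ge\beta(I)/2\ge\delta/2$.

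Choose $A$ with $\alpha_i\le A\beta_i$ for all $i$. Let $I\subset W_k$ be one of these intervals, so far out that $\alpha_i,\beta_i\le1/2$ on $I$, and let $n=\max I$. Since $1-r\ge e^{-2r}$ for $0\le r\le1/2$, (3.10) gives
$$\|v\|\,f_{k,s_n}(x_{n+1})\ge\tfrac\delta2\,e^{-6(A+1)}.$$
The functionals $f_{k,l}$ are uniformly bounded, so $\limsup\|x_n\|>0$. ∎

The choice $\tau_n=1/n$ gives the example stated in the abstract. For fixed parameters as in (ii), divergence occurs for every anchor outside a proper closed subspace, namely $\{x:p_n(T)x\to0\}$.

**Note.** No such example exists in Hilbert space, by the argument of Blum and Hanson [3]. Let $M_n$ be the largest coefficient of $p_n$. By (3.9),
$$M_n\le\max\{\alpha_n+\beta_n,\ (1-\beta_n)M_{n-1}\},$$
so $M_n\to0$. Let $T$ be a Hilbert space isometry with $|\langle T^mu,u\rangle|\le\epsilon$ for $m>h$. The coefficients of $p_n$ sum to one, so expanding the square gives $\|p_n(T)u\|^2\le\epsilon+(2h+1)M_n\|u\|^2$. Thus (1.1) converges in norm whenever the powers of $T$ tend weakly to zero.

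**Theorem 3.8.** *Let $P\in\mathbb Q[x]$ have degree at least two, with $P(\mathbb N)\subset\mathbb Z$. Each of the following situations occurs for some surjective linear isometry $T$ of a uniformly convex, 2-uniformly smooth UMD space and some vector $v$.*

(i) *$T$ has no nonzero periodic point, and the means $N^{-1}\sum_{n=1}^NT^{P(n)}v$ do not converge weakly.*

(ii) *$T^n\to0$ in the weak operator topology as $|n|\to\infty$, and these means do not converge in norm.*

*Consequently, the mean ergodic theorem along an integer-valued polynomial holds for all surjective linear isometries of uniformly convex spaces if and only if the polynomial has degree at most one.*

**Proof.** Take $G$ from Theorem 3.4 with $\eta=1/4$, and put $S=P(G)$. Choose positive integers $N_1<N_2<\cdots$ with $N_{k+1}/N_k\to\infty$. Take $N_1$ so large that no value $P(n)$ with $n>N_1$ is attained at another positive integer. Let $W_k=(N_k,N_{k+1}]\cap\mathbb N$, and denote the $N$-th mean by $m_N$.

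For (i), apply Theorem 3.6 with $S_1=P(G\cap\bigcup_kW_{2k})$ and all other $S_k$ empty. By (3.1) and (3.8),
$$f_{1,0}(m_{N_{2k}})\to0,\qquad\liminf_kf_{1,0}(m_{N_{2k+1}})\ge\tfrac34.$$
Thus $(m_N)$ has no weak limit.

For (ii), take $S_k=P(G\cap W_k)$. These sets are finite and pairwise disjoint, so the powers of $T$ tend weakly to zero. Hence $m_N\to0$ weakly. However, $\liminf_kf_{k,0}(m_{N_{k+1}})\ge3/4$, so $m_N$ does not tend to zero in norm.

For polynomials of degree at most one, convergence follows from the classical mean ergodic theorem in reflexive spaces. ∎
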